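# The Adaptivity Gap of Information Gathering for Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much more can be learned from $k$ out of $n$ noisy quadratic observations of an $m$-dimensional Gaussian parameter when each observation is selected after seeing the previous ones. For linear observations such feedback is worthless. For quadratic observations we determine its worst-case value up to universal constants, for all $m,n,k$ and with no conditions on the observations or the noise levels. Let $r=\min\{m,k\}$ and $\ell=\min\{r,\log(en/k)\}$. The largest possible ratio between the mutual information gathered by an adaptive policy and by the best fixed subset is of order
$$\frac{r}{\log(e\ell)}\,\log\Big(1+\frac{\ell\log(e\ell)}{r}\Big).$$
In particular, it is always $O(\log(en/k))$. We also show that adaptive information is at most exponential in the best non-adaptive information. Both bounds are attained in phase retrieval. The logarithmic bound fails for mean square error, and the exponential bound fails for cubic models.

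## 1. Introduction

Sensor networks, imaging systems and experimenters can often afford only a small part of the observations available to them. They may choose that part in advance, or one observation at a time in the light of the data. The second option requires inference and communication between measurements, so it is useful to know how much it can gain.

For linear Gaussian models it gains nothing, because the posterior covariance does not depend on the observed values. Quadratic models, which describe range measurements and phase retrieval, are the next case to consider. Hashemi, Ghasemi, Vikalo and Topcu (2019) showed that subset selection for these models can be organized much as in the linear case. The Van Trees bound of a fixed subset has a closed form, and its usual scalarizations are (weak) submodular.

That closed form averages the Fisher information of each observation over the prior. However, the Fisher information of a quadratic observation depends on the unknown parameter, and an adaptive policy can look for the observations whose Fisher information is far above average. These teach it more, which lets it find still better ones. How far can this process go?

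In this paper we answer the question for Gaussian priors. Our utility is the exact mutual information, which is the quantity that D-optimality measures in the linear case. We first bound the information of a policy by a log-determinant evaluated at the true parameter. We then bound this log-determinant, for all subsets at once, in terms of a modular function. The two steps give an upper bound for every quadratic model, and a family of phase retrieval problems shows that it is sharp. The universal constants in our proofs are large and have not been optimized.

## 2. Fixed and Adaptive Observation Selection

Consider observations $y_i=q_i(\theta)+\nu_i$, $i\in[n]$, where $\theta\sim\mathcal N(0,\mathbf I_m)$ and $\nu\sim\mathcal N(0,\mathbf I_n)$ are independent. Any Gaussian prior and any positive noise variances can be brought to this form without changing mutual information. Logarithms are natural. For a budget $1\le k\le n$, let
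$$f(S)=I(\theta;y_S),\qquad L=\max_{|S|\le k}f(S).$$
The function $f$ is monotone and submodular (Krause and Guestrin, 2005), hence subadditive. Greedy maximization of $f$ finds a subset of value at least $(1-1/e)L$ (Nemhauser et al., 1978).

**Definition 1.** A *policy* $\pi$ selects at most $k$ distinct indices $i_1,i_2,\dots$. Each index, and the decision to stop, is a measurable function of the earlier observations. Its *history* is $H=(i_t,y_{i_t})_t$ and its utility is $F(\pi)=I(\theta;H)$. When a policy is under discussion, $S$ denotes the random set it selects.

Randomized policies are no better, as one sees by conditioning on their seed.

**Definition 2.** The *adaptivity gap* of a model with $L>0$ is $\sup_\pi F(\pi)/L$.

Subadditivity gives $F(\pi)\le f([n])\le\lceil n/k\rceil L$. Constant adaptivity gaps are known in stochastic submodular maximization (Asadpour and Nazerzadeh, 2016), but they require independent items, whereas here all observations depend on $\theta$.

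The closest earlier results concern bandits. Lattimore and Hao (2021) study observations $\langle a,\theta\rangle^2+\nu$, with $a$ ranging over the unit ball. They show that an adaptive learner accumulates information at an increasing rate, and that non-adaptive learners lose a factor $\sqrt m$ in simple regret, up to logarithms. Rajaraman et al. (2023) bound the learning trajectory for general ridge functions by differential equations. Simchowitz et al. (2018) use a related recursion for matrix–vector queries. These works treat particular rotation-invariant families of queries. In contrast, we allow any finite family, with arbitrary ranks and scales, and compare a policy with the best fixed subset of that same family. We are not aware of an earlier logarithmic bound in this setting.

We will use the following standard consequence of the Donsker–Varadhan formula, in the spirit of Russo and Zou (2016). All proofs are in the supplementary material.

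**Proposition 1.** *Let $\xi$ be a standard Gaussian vector and $H$ a random element. Let $N$ be a real symmetric matrix determined by $H$, with $0\preceq N\preceq\beta\mathbf I$ for a constant $\beta>0$. Then*
$$\mathbb E\,\xi^\top N\xi\le2\,\mathbb E\operatorname{Tr}N+4\beta\, I(\xi;H).$$

## 3. Adaptive Selection for Quadratic Models

From now on,
$$q_i(\theta)=\tfrac12\theta^\top X_i\theta+z_i^\top\theta,\tag{1}$$
with $X_i$ real and symmetric. For $T\subseteq[n]$, let $X_T(x)$ and $Z_T$ be the matrices with rows $x^\top X_i$ and $z_i^\top$, $i\in T$. Thus $X_T(x)+Z_T$ is the Jacobian at $x$. For a real or complex matrix $M$, put
$$\mathcal D(M)=\log\det(\mathbf I+M^*M).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

We start with fixed subsets. The difference of a quadratic map at two points is affine in their sum and linear in their difference. Dvir et al. (2011) use this kind of differencing to study the entropy of quadratic maps over finite fields. Here it gives the following bound.

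**Proposition 2.** *Let $\zeta\in\mathbb C^m$ have independent circular Gaussian entries with $\mathbb E|\zeta_l|^2=1$. For every fixed $T$, each of $\mathcal D(Z_T)$, $\mathbb E\mathcal D(X_T(\theta))$ and $\mathbb E\mathcal D(X_T(\zeta))$ is at most $16f(T)$.*

Our first theorem shows that feedback can help by more than a constant factor only by finding a subset whose Jacobian is unusually large at the true parameter.

**Theorem 1.** *For every quadratic model and every policy,*
$$F(\pi)\lesssim L+\mathbb E\,\mathcal D(X_S(\theta)).$$

Proposition 2 does not apply to the last term, since $S$ depends on $\theta$. We need a bound that holds for all subsets simultaneously.

**Theorem 2.** *Let $r=\min\{m,k\}$. For every quadratic model there are real positive semidefinite matrices $Q_1,\dots,Q_n$ and a function $g\ge0$ with $\mathbb Eg(\theta)\lesssim L$ such that the following holds. For all $|S|\le k$ and all $x\in\mathbb R^m$, the matrix $Q_S=\sum_{i\in S}Q_i$ satisfies*
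$$\operatorname{Tr}Q_S\lesssim L,\qquad \mathcal D(X_S(x))\le g(x)+r\log\Big(1+\frac{x^\top Q_Sx}{r}\Big).$$

The second inequality alone is easy: take $g=0$ and $Q_i=X_i^2$. When all $z_i=0$, $\operatorname{Tr}Q_S$ is then the T-optimality criterion of Hashemi et al. (2019). That criterion can be arbitrarily larger than $L$, because it ignores redundancy and saturation. Theorem 2 replaces it by a modular criterion no larger than a constant times $L$.

The construction subtracts from each observation the part explained by a random reference subset. It is a quantitative analogue of an argument of Flanders (1962): in a linear space of matrices, every member maps the kernel of a maximum-rank member into the image of that member.

## 4. Near-Optimality of Fixed Observation Selection

Put $\ell=\min\{r,\log(en/k)\}$ and
$$\Psi_a(L)=L+r\log\Big(1+\frac Lr\,\min\{\ell,e^{aL}\}\Big).$$

**Theorem 3.** *There is a universal constant $C$ such that every policy in every quadratic model satisfies $F(\pi)\le C\,\Psi_C(L)$. In particular,*
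$$F(\pi)\lesssim L\cdot\min\{m,\ k,\ \log(en/k),\ e^{CL}\}.$$

A greedily chosen fixed subset is therefore within $O(\log(en/k))$ of every adaptive policy. The gap is at most $O(\log(e\ell))$ when $L\ge r$. It is bounded by a constant when $L\le1$ or $L\ge r\log(e\ell)$. If observations may be repeated with fresh noise, the theorem applies with $nk$ in place of $n$.

Call (1) a *phase retrieval model* if $z_i=0$ and $X_i=a_ia_i^\top$ for all $i$.

**Theorem 4.** *There is a universal constant $c\in(0,1]$ with the following property. For all $m\ge1$, $n\ge k\ge1$ and $L_0>0$, there are a phase retrieval model with $0<L\le L_0$ and a policy with $F(\pi)\ge c\,\Psi_c(L_0)$.*

The policy is a blockwise version of the warm-start procedure of Lattimore and Hao (2021), arranged to fit the prescribed dimension, budget and number of candidates. Optimizing over $L$ in the last two theorems gives our main result.

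**Theorem 5.** *Let $\mathrm{Gap}(m,n,k)$ be the supremum of the adaptivity gap over all quadratic models with these parameters. For all $m\ge1$ and $n\ge k\ge1$,*
$$\mathrm{Gap}(m,n,k)\asymp\frac r{\log(e\ell)}\,\log\Big(1+\frac{\ell\log(e\ell)}r\Big).$$
*The same holds for the supremum over phase retrieval models.*

The gap is thus of order $\log(en/k)$ until this quantity reaches about $r/\log r$. After that it grows more slowly. For $\log(n/k)\ge r\ge3$ it is of order $r\log\log r/\log r$, however many further candidates are added.

## 5. Applications and Limitations

### 5.1 Localization from range measurements

Suppose that all $X_i=\beta_iX$ are multiples of one matrix. This is the case for squared-range measurements of a single target, and it remains so if linear measurements are added. Then
$$\mathcal D(X_S(\theta))=\log\Big(1+\|X\theta\|^2\sum_{i\in S}\beta_i^2\Big)$$
is maximized by the same subset for every $\theta$. By Theorem 1 and Proposition 2, the adaptivity gap is bounded by a universal constant, whatever the sensor positions and noise levels.

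### 5.2 Phase retrieval

Complex intensity measurements are quadratic in the real and imaginary parts of the signal, so Theorem 3 covers them. Theorem 4 shows that real intensity measurements already give the worst case. There, the part of the signal learned so far is combined into a bright reference, and interference with this reference reveals a larger part. Each such stage multiplies the intensity of the reference by a constant, while adding only a constant to what a fixed subset of the same size could learn. This explains the exponential in $\Psi$.

### 5.3 Cubic models and mean square error

The next two propositions mark the limits of Theorem 3.

**Proposition 3.** *There are models with cubic $q_i$ in which $L\le2^{15}$ and $\sup_\pi F(\pi)$ is arbitrarily large.*

As a function of $L$ alone, the largest adaptive information therefore equals $L$ in degree one, is $e^{\Theta(L)}$ for large $L$ in degree two, and can be infinite in degree three.

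**Proposition 4.** *For each $n\ge3$ there is a quadratic model with a non-isotropic Gaussian prior in which two adaptive observations reduce the Bayes mean square error by at least $1/16$, while every fixed subset $T$ reduces it by at most $(2|T|+1)/n$.*

## 6. Conclusion

We determined, up to universal constants, how much feedback can add to the information gathered from quadratic observations of a Gaussian parameter. The gain is at most logarithmic in the ratio of candidates to budget, and it is bounded at both very low and very high information levels. Phase retrieval attains the worst case. The sharp constants, and the dependence on $n/k$ for higher degrees, remain open.

# Supplementary Material

The function $A\mapsto\log\det(\mathbf I+A)$ is monotone, concave and subadditive on positive semidefinite matrices. Together with $(M+N)^*(M+N)\preceq2M^*M+2N^*N$, this gives
$$\mathcal D(M+N)\le2\mathcal D(M)+2\mathcal D(N),\qquad\mathcal D(aM)\le\max\{1,|a|^2\}\,\mathcal D(M).\tag{2}$$

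Throughout, $(\theta',y')$ is an independent copy of $(\theta,y)$. We set $u=(\theta+\theta')/\sqrt2$ and $v=(\theta-\theta')/\sqrt2$. These are independent standard Gaussian vectors, and
$$q_i(\theta)-q_i(\theta')=u^\top X_iv+\sqrt2\,z_i^\top v.\tag{3}$$

## Proof of Proposition 1

For a deterministic $N$ with $0\preceq N\preceq\beta\mathbf I$, the inequality $-\log(1-x)\le2x$ on $[0,1/2]$ gives
$$\log\mathbb E\,e^{\xi^\top N\xi/(4\beta)}=-\tfrac12\log\det\Big(\mathbf I-\frac N{2\beta}\Big)\le\frac{\operatorname{Tr}N}{2\beta}.\tag{4}$$
The Donsker–Varadhan inequality states that $\mathbb E_\mu h\le \mathrm{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^h$. Apply it with $\mu$ the law of $\xi$ given $H$, $\gamma$ the standard Gaussian law, and $h(x)=x^\top Nx/(4\beta)$. Then average over $H$. ∎

## Proof of Proposition 2

Let $d=(y_T-y'_T)/\sqrt2$. By data processing, $I(u,v;d)\le2f(T)$. By (3), $d$ is a linear Gaussian observation of $v$ given $u$, and an affine one of $u$ given $v$. Hence
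$$I(v;d\mid u)=\tfrac12\mathbb E\mathcal D\big(Z_T+X_T(u)/\sqrt2\big),\qquad I(u;d\mid v)=\tfrac12\mathbb E\mathcal D\big(X_T(v)/\sqrt2\big).$$
Both expectations are therefore at most $4f(T)$.

The matrix $Z_T$ is the average of the two identically distributed matrices $Z_T\pm X_T(u)/\sqrt2$. Also, $\zeta$ has the law of $(u+\mathrm iv)/\sqrt2$. All three claims now follow from (2). ∎

## Proof of Theorem 1

We may assume that $\pi$ takes exactly $k$ steps, by padding it with additional observations of pure noise. Since $u$ and $v$ are independent,
$$F(\pi)=I(u,v;H)\le I(v;H\mid u)+I(u;H\mid v).$$
We treat both terms together. Let $(\xi,\eta)$ be $(v,u)$ or $(u,v)$, and put $\mathcal I=I(\xi;H\mid\eta)$. This is at most $f([n])<\infty$. By (3),
$$q_{i_t}(\theta)=q_{i_t}(\theta')+(B\xi)_t+b_t,$$
where $(B,b)$ is $(X_S(u)+\sqrt2Z_S,\,0)$ or $(X_S(v),\,\sqrt2Z_Sv)$, respectively, with rows in the order of selection. Row $t$ of $B$ and the entry $b_t$ depend only on $\eta$ and $i_t$.

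**Step 1: the independent copy.** For a fixed sequence of indices, let $\hat q_t$ be the conditional mean of $q_{i_t}(\theta')$ given $y'_{i_1},\dots,y'_{i_t}$. Put $\delta_t=q_{i_t}(\theta')-\hat q_t$.

For a real random variable $V$ of finite variance and independent standard Gaussian noise $\nu$, Guo et al. (2005) prove
$$I(V;V+\nu)=\tfrac12\int_0^1\mathbb E\operatorname{Var}(V\mid\sqrt sV+\nu)\,ds.$$
The integrand is nonincreasing, so $\mathbb E\operatorname{Var}(V\mid V+\nu)\le2I(V;V+\nu)$. Apply this conditionally at each step and use the chain rule. For a fixed sequence with index set $T$, we get $\mathbb E\|\delta\|^2\le2f(T)$. The sequence chosen by $\pi$ is independent of $(\theta',y')$, so along it we still have
$$\mathbb E\|\delta\|^2\le2L.\tag{5}$$

**Step 2: a reference law.** Put $\tilde y_t=y_{i_t}-b_t-\hat q_t$ and $\omega_t=\nu_{i_t}$. Then $\tilde y=\phi+\omega$, where $\phi=B\xi+\delta$.

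Let $K=\mathbf I+16BB^\top$, with Cholesky factorization
$$K^{-1}=(\mathbf I-U)^\top\operatorname{diag}(\kappa)^{-1}(\mathbf I-U),$$
where $U$ is strictly lower triangular. We have $\kappa_t\ge1$ and $\prod_t\kappa_t=\det K$. Both $\kappa_t$ and row $t$ of $U$ depend only on the leading $t\times t$ block of $K$, hence only on $\eta,i_1,\dots,i_t$.

Given $\eta$, define a reference law for the extended history $H^+=(i_t,y'_{i_t},y_{i_t})_{t\le k}$. At step $t$:

1. Choose $i_t$ according to $\pi$.
2. Draw $y'_{i_t}$ from its conditional law given $y'_{i_1},\dots,y'_{i_{t-1}}$, computed for fixed indices and ignoring $\eta$.
3. Draw $y_{i_t}$ so that $\tilde y_t\sim\mathcal N((U\tilde y)_t,\kappa_t)$.

We have $\mathcal I\le I(\xi;H^+\mid\eta)$. The latter is at most the expected log-ratio between the true density of $H^+$ given $(\xi,\eta)$ and the reference density. The factors for $y'$ contribute the average of $f(T)$ over the values $T$ of $S$, because the indices are independent of $(\theta',y')$. This average is at most $L$. Thus
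$$\mathcal I\le L+\frac12\,\mathbb E\sum_t\Big[\log\kappa_t+\frac{(\tilde y-U\tilde y)_t^2}{\kappa_t}-1\Big].\tag{6}$$

**Step 3: removing the noise.** The variable $\omega_t$ is standard Gaussian and independent of $(\theta,\theta',y',\omega_1,\dots,\omega_{t-1})$. These variables determine $\kappa_t$, $(\phi-U\phi)_t$ and $(U\omega)_t$. Since $K\succeq\mathbf I$,
$$\mathbb E\sum_t\frac{1+(U\omega)_t^2}{\kappa_t}=\mathbb E\,\omega^\top K^{-1}\omega\le k.$$
Hence $\mathbb E\sum_t(U\omega)_t^2/\kappa_t\le\mathbb E\sum_t(1-1/\kappa_t)$. The same independence gives
$$\mathbb E\sum_t\frac{(\tilde y-U\tilde y)_t^2}{\kappa_t}\le\mathbb E\sum_t\frac{1+2(\phi-U\phi)_t^2+2(U\omega)_t^2}{\kappa_t}.$$
Insert these bounds in (6), and use $1-1/\kappa\le\log\kappa$ and (5). With $N=B^\top K^{-1}B$, we obtain
$$\mathcal I\le L+\mathbb E\log\det K+\mathbb E\,\phi^\top K^{-1}\phi\le5L+\mathbb E\log\det K+2\,\mathbb E\,\xi^\top N\xi.$$

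**Step 4: absorbing the last term.** The matrix $N$ is determined by $(\eta,H)$. It satisfies $N\preceq\mathbf I/16$ and
$$16\operatorname{Tr}N=\operatorname{Tr}(\mathbf I-K^{-1})\le\log\det K.$$
Proposition 1, applied conditionally on $\eta$, gives $2\,\mathbb E\xi^\top N\xi\le\frac14\mathbb E\log\det K+\frac12\mathcal I$. Therefore
$$\mathcal I\le10L+\tfrac52\,\mathbb E\log\det K\le10L+40\,\mathbb E\mathcal D(B).$$
By (2), $\mathcal D(B)\lesssim\mathcal D(X_S(\theta))+\mathcal D(X_S(\theta'))+\mathcal D(Z_S)$. Since $S$ is independent of $\theta'$, Proposition 2 bounds the expectation of each of the last two terms by $16L$. ∎

## Proof of Theorem 2

Let $\zeta$ be as in Proposition 2. For $T\subseteq[n]$, set
$$M_T=X_T(\zeta),\qquad\Sigma_T=(\mathbf I+M_T^*M_T)^{-1},\qquad W_T=(\mathbf I+M_TM_T^*)^{-1}.$$

**Step 1: integration by parts.** Fix $T$ and drop the subscript. Write $M=\sum_l\zeta_lA_l$, where $A_l=X_T(\mathbf e_l)$. Then
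$$\frac{\partial}{\partial\bar\zeta_l}(\Sigma M^*)=\Sigma A_l^*(\mathbf I-M\Sigma M^*)=\Sigma A_l^*W.$$
The function $h=\operatorname{Tr}(\Sigma M^*A_l)$ is bounded and has bounded derivatives, so $\mathbb E[\zeta_lh]=\mathbb E[\partial h/\partial\bar\zeta_l]$. Summing over $l$ gives
$$\mathbb E\sum_l\operatorname{Tr}(WA_l\Sigma A_l^*)=\mathbb E\operatorname{Tr}(\mathbf I-\Sigma)\le\mathbb E\mathcal D(M).\tag{7}$$

**Step 2: residuals.** For $i\in[n]$, let $T^+=T\cup\{i\}$ and $T^-=T\setminus\{i\}$. Define
$$h_i=\frac1{(W_{T^+})_{ii}}\ge1,\qquad c_{ij}=h_i(W_{T^+})_{ij},\qquad R_i=\sum_{j\in T^+}c_{ij}X_j,$$
$$\rho_i=\sum_{j\in T^+}|c_{ij}|^2+\operatorname{Tr}(R_i\Sigma_{T^-}R_i^*).$$
Since $c_{ii}=1$, we have $\rho_i\ge1$. All these quantities depend on $T$ only through $T^-$.

Suppose that $i\in T$, and put $\varepsilon_i=h_i^{-2}\operatorname{Tr}(R_i\Sigma_TR_i^*)$. Row $i$ of $WA_l$ is $\mathbf e_l^\top R_i/h_i$. Since $W^2\preceq W$,
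$$\sum_{i\in T}\varepsilon_i\le\sum_l\operatorname{Tr}(WA_l\Sigma A_l^*),\qquad\sum_j|c_{ij}|^2=h_i^2(W^2)_{ii}\le h_i.$$
By Cramer's rule, $h_i=\det\Sigma_{T^-}/\det\Sigma_T$. The eigenvalues of $\Sigma_T^{-1}\Sigma_{T^-}$ are at least one and have product $h_i$, so $\Sigma_{T^-}\preceq h_i\Sigma_T$. Consequently
$$\rho_i\le h_i+h_i^3\varepsilon_i\le h_i^3(1+\varepsilon_i).$$
Hadamard's inequality gives $\sum_{i\in T}\log h_i\le-\log\det W=\mathcal D(M)$. With (7) and Proposition 2, we conclude that
$$\mathbb E_\zeta\sum_{i\in T}\log\rho_i\le4\,\mathbb E\mathcal D(M_T)\le64f(T).\tag{8}$$

**Step 3: the reference subset.** Let $\mathcal P=\{p\in[0,1]^n:\sum_ip_i\le k\}$. For $p\in\mathcal P$, let $T$ contain each $i$ independently with probability $p_i$, independently of $\zeta$. Subadditivity gives $f(T)\le(1+|T|/k)L$, so $\mathbb Ef(T)\le2L$.

Let $w_i(p)=\mathbb E_{T,\zeta}\log\rho_i$. This is a polynomial in $p$, with finite coefficients by (8). Since $\rho_i$ is independent of the event $\{i\in T\}$, (8) gives $\sum_ip_iw_i(p)\le128L$.

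By Brouwer's theorem, some $p\in\mathcal P$ equals the Euclidean projection of $p+w(p)$ onto $\mathcal P$. For this $p$ we have $\langle w(p),p'-p\rangle\le0$ for all $p'\in\mathcal P$. Fix this $p$. Taking $p'$ to be an indicator vector yields
$$\sum_{i\in S}w_i\le128L\qquad\text{for all }|S|\le k.\tag{9}$$
Define
$$Q_i=\mathbb E_{T,\zeta}\,\frac{\operatorname{Re}(R_i\Sigma_{T^-}R_i^*)}{\rho_i},$$
with the real part taken entrywise. Then $Q_i\succeq0$ and $\operatorname{Tr}Q_i\le\mathbb E(1-1/\rho_i)\le w_i$. With (9), this proves the trace bound.

**Step 4: the pointwise bound.** Fix $x$, $S$, $T$ and $\zeta$. Let $a_i=x^\top X_i$ and $\Lambda=\Sigma_T^{-1}+X_T(x)^\top X_T(x)\succeq\mathbf I$. We have $a_i=x^\top R_i-\sum_{j\in T^-}c_{ij}a_j$. By Cauchy–Schwarz, for every $s\in\mathbb C^m$,
$$|a_is|^2\le\Big(x^\top R_i\Sigma_TR_i^*x+\sum_{j\in T^-}|c_{ij}|^2\Big)\,s^*\Lambda s.$$
Put $Y_i=x^\top R_i\Sigma_{T^-}R_i^*x/\rho_i$. Since $\Sigma_T\preceq\Sigma_{T^-}$,
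$$\frac{a_i\Lambda^{-1}a_i^*}{\rho_i}\le Y_i+1-\frac1{\rho_i}\le Y_i+\log\rho_i.\tag{10}$$

Let $\Gamma=X_S(x)\Lambda^{-1}X_S(x)^\top$, which has rank at most $r$, and let $\Delta=\operatorname{diag}(\rho_i)_{i\in S}\succeq\mathbf I$. Then
$$\begin{aligned}\mathcal D(X_S(x))&\le\log\det\big(\Lambda+X_S(x)^\top X_S(x)\big)\\&\le\log\det\Lambda+\log\det(\Delta+\Gamma)\\&\le\log\det\Lambda+\sum_{i\in S}\log\rho_i+r\log\Big(1+\frac{\operatorname{Tr}(\Delta^{-1}\Gamma)}r\Big)\\&\le\mathcal D(M_T)+\mathcal D(X_T(x))+2\sum_{i\in S}\log\rho_i+r\log\Big(1+\frac1r\sum_{i\in S}Y_i\Big).\end{aligned}$$
The third line uses the arithmetic–geometric mean inequality. The last uses subadditivity and (10).

Now average over $(T,\zeta)$. By Jensen's inequality, (9) and $\mathbb EY_i=x^\top Q_ix$, the claimed bound holds with
$$g(x)=256L+\mathbb E_{T,\zeta}\big[\mathcal D(M_T)+\mathcal D(X_T(x))\big].$$
Proposition 2 gives $\mathbb Eg(\theta)\le320L$. ∎

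## Proof of Theorem 3

The case $L=0$ is trivial. By Theorems 1 and 2 and Jensen's inequality, there is a universal $C_0\ge1$ such that $\operatorname{Tr}Q_S\le C_0L$ for all $|S|\le k$, and every policy satisfies
$$F(\pi)\le C_0L+C_0\,r\log\Big(1+\frac{\mathbb E\,\theta^\top Q_S\theta}r\Big).\tag{11}$$
It suffices to show that $F(\pi)\lesssim L+r\log(1+bL/r)$ for each of the three values $b=\log(en/k)$, $b=r$ and $b=e^{CL}$. We use freely that $\log(1+ax)\le a\log(1+x)$ for $a\ge1$.

**The value $b=\log(en/k)$.** For $Q_i\ne0$, let $\chi_i=\theta^\top Q_i\theta/\operatorname{Tr}Q_i$. By (4), $\mathbb Ee^{\chi_i/4}\le e^{1/2}$. Take $a=4\log(n/k)$. The inequality $x_+\le4e^{x/4-1}$ gives $\mathbb E(\chi_i-a)_+\le4k/n$.

Averaging the trace bound over all $k$-subsets gives $\sum_{i=1}^n\operatorname{Tr}Q_i\le C_0Ln/k$. Hence
$$\mathbb E\,\theta^\top Q_S\theta\le aC_0L+\sum_{i:\,Q_i\ne0}\operatorname{Tr}Q_i\;\mathbb E(\chi_i-a)_+\le4C_0L\log(en/k).$$
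Substitute this in (11).

**The value $b=r$.** Write $F=F(\pi)$. Proposition 1 with $\beta=C_0L$ gives
$$\mathbb E\,\theta^\top Q_S\theta\le4C_0L(1+F).\tag{12}$$
Moreover,
$$1+\frac{4C_0L(1+F)}r\le\Big(1+\frac{4C_0L}r\Big)\big(1+8C_0^2L\big)\Big(1+\frac F{2C_0r}\Big).$$
So (11) yields $F\le5C_0^2L+C_0r\log(1+8C_0^2L)+F/2$, as required.

**The value $b=e^{CL}$.** Measure time by $\tau_t=\sum_{s\le t}\operatorname{Tr}Q_{i_s}$. For $x\ge0$, let $\pi_x$ follow $\pi$ but stop just before the first step $t$ with $\tau_t>x$. This is a policy, because $i_t$ is known before $y_{i_t}$ is observed.

Let $N_x=Q_{i_t}/\operatorname{Tr}Q_{i_t}$ for that step, and let $N_x=0$ if there is no such step. The matrix $N_x$ is determined by the history of $\pi_x$. Proposition 1 therefore gives $\mathbb E\theta^\top N_x\theta\le2+4F(\pi_x)$.

The set $S_x$ selected by $\pi_x$ satisfies $Q_{S_x}\preceq\int_0^xN_s\,ds$. Applying (11) to $\pi_x$, we get
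$$F(\pi_x)\le C_0L+C_0\int_0^x\big(2+4F(\pi_s)\big)\,ds.$$
The function $x\mapsto F(\pi_x)$ is bounded and nondecreasing, and $\pi_{C_0L}=\pi$. By Grönwall's inequality, $F\le3C_0^2L\,e^{4C_0^2L}$. Hence $1+F\le e^{7C_0^2L}$. Substitute this in (12) and then in (11). ∎

## Proof of Theorem 4

Let $a=\min\{\ell,e^{L_0/2048}\}$. A single observation $s\theta_1^2+\nu$ has information exactly $L_0$ for a suitable $s>0$, since its information is continuous and unbounded in $s$. Take all other observations to be pure noise. Then $L=F(\pi)=L_0$ for the policy that selects this observation.

This proves the theorem when $a<1024$. When $a\ge1024$, it suffices to construct a second model with $0<L\le L_0$ and $F(\pi)\gtrsim r\log(1+aL_0/r)$, and to use the better of the two.

**The model.** Let $J\ge1$ be the largest integer with $32^J\le a/32$. Put $d_j=32^j$ for $0\le j\le J$, and $d_{J+1}=\lfloor r/8\rfloor$. These sum to at most $m$, so $\theta$ contains disjoint blocks $w_j\in\mathbb R^{d_j}$. Let $\epsilon^2=L_0/k$, and set
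$$n_j=\Big\lceil\frac8{\epsilon^2d_{j-1}}\Big\rceil\quad(1\le j\le J),\qquad n_{J+1}=\Big\lfloor\frac k{4d_{J+1}}\Big\rfloor\ge\frac kr.$$
For each level $1\le j\le J+1$, each $s\in\{\pm1\}^{d_{j-1}}$ and each $b\in[d_j]$, include $n_j$ copies, with independent noises, of each of the two observations
$$\frac\epsilon2\Big(\frac{\langle s,w_{j-1}\rangle}{\sqrt{d_{j-1}}}\pm w_{j,b}\Big)^2+\nu.\tag{13}$$
Each signal has variance $2\epsilon^2$, so $f(\{i\})\le\frac12\log(1+2\epsilon^2)\le\epsilon^2$. Hence $0<L\le L_0$.

The policy will use one sign vector at each level. Since $d_J\le k/32$ and $J\le\log a\le L_0/2048$, the number of observations it takes is
$$\sum_{j=1}^{J+1}2d_jn_j\le4d_J+\frac{512Jk}{L_0}+\frac k2\le k.$$
The number of candidates is at most $2^{d_J}k$. This is at most $n$, because $d_J\le a-1\le\log(n/k)$. Add observations of pure noise to make it exactly $n$.

**The policy.** Start with $s_0=1$. At level $j$, take all observations (13) with $s=s_{j-1}$. For each $b$, sum the differences of the pairs and divide by $\sqrt{2n_j}$. The result is
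$$\alpha_jw_{j,b}+\gamma_{j,b},\qquad\alpha_j=\sqrt{2n_j}\;\epsilon\,\frac{\langle s_{j-1},w_{j-1}\rangle}{\sqrt{d_{j-1}}},\tag{14}$$
with independent standard Gaussian noises $\gamma_{j,b}$. Let $s_j$ be the vector of signs of (14).

**Analysis.** Let $E_j$ be the event $|\langle s_j,w_j\rangle|\ge d_j/4$. Then $\Pr(E_0)\ge0.8$. On $E_{j-1}$ we have $\alpha_j^2\ge n_j\epsilon^2d_{j-1}/8$, which is at least $1$ for $j\le J$.

For $1\le j\le J$, condition on the earlier blocks and observations, and suppose that $E_{j-1}$ holds. The variables $s_{j,b}w_{j,b}$, $b\in[d_j]$, are then independent and identically distributed, with variance at most one. Their mean has absolute value
$$\sqrt{\frac2\pi}\,\frac{|\alpha_j|}{\sqrt{1+\alpha_j^2}}\ge\frac1{\sqrt\pi}.$$
Chebyshev's inequality gives $\Pr(E_{j-1}\setminus E_j)\le11/d_j$. Therefore $\Pr(E_J)\ge0.8-11/31>0.4$.

On $E_J$ we have $\alpha_{J+1}^2\ge aL_0/(2^{13}r)$, since $d_J\ge a/1024$. Conditionally on $w_0,\dots,w_J$ and the first $J$ levels of the history, (14) at the last level is a linear Gaussian observation of $w_{J+1}$. By the chain rule,
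$$F(\pi)\ge\frac{d_{J+1}}2\,\mathbb E\log(1+\alpha_{J+1}^2)\gtrsim r\log\Big(1+\frac{aL_0}r\Big).$$
∎

## Proof of Theorem 5

Let $\lambda=\log(e\ell)$ and $G=(r/\lambda)\log(1+\ell\lambda/r)$. Since $1\le\ell\le r$, we have $G\ge(\ell\log2)/\lambda\gtrsim\sqrt\ell$. We may assume $C\ge1$ in Theorem 3.

If $L\le\lambda/(2C)$, that theorem gives
$$F(\pi)/L\lesssim e^{\lambda/2}=\sqrt{e\ell}\lesssim G.$$
Otherwise, since $x\mapsto x^{-1}\log(1+\ell x/r)$ is decreasing,
$$\frac{F(\pi)}L\lesssim1+\frac rL\log\Big(1+\frac{\ell L}r\Big)\le1+2CG\lesssim G.$$

For the lower bound, take $L_0=\lambda/c$ in Theorem 4. Then $e^{cL_0}\ge\ell$, and so
$$\frac{F(\pi)}L\ge\frac{cr}{L_0}\log\Big(1+\frac{\ell L_0}r\Big)\ge c^2G.$$
∎

## Proof of Proposition 3

We modify the construction for Theorem 4. Take any $J\ge1$. Put $d_j=32^j$ for $0\le j\le J+1$, $\epsilon=1/d_J$, and $n_j=256/(\epsilon^2d_{j-1}^2)$ for $1\le j\le J+1$. Replace each pair (13) by the single cubic observation
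$$\epsilon\,\frac{\langle s,w_{j-1}\rangle^2}{d_{j-1}}\,w_{j,b}+\nu.$$
Let the budget be $k=\sum_jd_jn_j\le2^{14}/\epsilon^2$. Each signal has variance $3\epsilon^2$, so $L\le\frac32k\epsilon^2\le2^{15}$.

Normalized sums of the copies again have the form (14), now with $\alpha_j=\sqrt{n_j}\,\epsilon\langle s_{j-1},w_{j-1}\rangle^2/d_{j-1}$. This is at least one on $E_{j-1}$, for every $j\le J+1$. The same analysis gives $F(\pi)\ge0.2\cdot32^{J+1}\log2$, which is unbounded in $J$. ∎

## Proof of Proposition 4

Let $N=n-1$, and let $w,t,u_1,\dots,u_N$ be independent standard Gaussian variables. Take the parameter to be $(w,t/n,u_1/n,\dots,u_N/n)$, with observations
$$y_0=Nt+\nu_0,\qquad y_i=w+(Nt-i)u_i+\nu_i\quad(1\le i\le N).$$
The coordinates other than $w$ have total prior variance $1/n$.

Fix a subset $T$ and reveal $t$ for free. Each $y_i$ with $i\ge1$ is then $w$ plus independent Gaussian noise of variance $1+(Nt-i)^2$. The density of $Nt$ is at most $1/(N\sqrt{2\pi})$. So the expected reduction in the variance of $w$ is at most
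$$\sum_{i\in T\setminus\{0\}}\mathbb E\frac1{1+(Nt-i)^2}\le\frac{\pi|T|}{N\sqrt{2\pi}}\le\frac{2|T|}n.$$

The adaptive policy observes $y_0$ first. The event $y_0\in[\frac12,N+\frac12]$ has probability at least that of a standard Gaussian variable lying in $[1/(2\sqrt5),1]$, which exceeds $1/4$. On this event the policy observes $y_i$, where $i\in[N]$ is nearest to $y_0$.

Given $y_0$, the variable $Nt$ has variance below one and mean $y_0N^2/(N^2+1)$. This mean is within distance one of $i$. Thus $\mathbb E[y_i^2\mid y_0]\le4$ and $\mathbb E[wy_i\mid y_0]=1$. The estimate $y_i/4$ of $w$ has conditional mean square error at most $3/4$. Estimating $w$ by zero outside the event, we reduce the total error by at least $1/16$. ∎
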